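\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{Global stabilization of semilinear single-track vehicle models\\ with distributed tire friction dynamics via fading memory estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
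\maketitle

\begin{abstract}
This paper studies the global stabilization of single-track vehicle models whose tire forces obey semilinear hyperbolic partial differential equations (PDEs). The designs available for the semilinear case are local. The contact pressure is assumed positive and nonincreasing, the friction term locally Lipschitz, and the steering angles unconstrained. For all-wheel steering, an equilibrium at which the two steady-state axle characteristics are differentiable is shown to be locally exponentially stabilizable if and only if at least one of the two slopes is nonzero. In that case, a static feedback of the lateral velocity and yaw rate yields global asymptotic stability with exponential convergence, at any speed and for any carcass flexibility. With front steering alone, a linear law gives the same conclusion under an explicit upper bound on the rear contact length and an explicit lower bound on the speed. This holds at every equilibrium for Coulomb-viscous rear friction, and at zero rear slip for a class of Stribeck laws. Both designs extend to output feedback from slip velocity measurements. The proofs combine a fading memory estimate for the tire, uniform in the slip history, with a Lyapunov functional of Popov type.
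\end{abstract}

\noindent\textit{Keywords:} Vehicle dynamics; distributed friction; hyperbolic ODE-PDE systems; global stabilization; positive systems; absolute stability

\section{Introduction}\label{sect:intro}

A vehicle stability controller is most needed when the car is far from its intended motion. During a skid, or in a corner taken close to the limit of adhesion, the tire forces saturate and a linearization says little about the outcome. It is therefore important to know which steady motions can be stabilized by steering, and from which initial states.

The answer depends on the description of the tire. Classical single-track models treat the axle forces as static functions of the slip \citep{Pacejka}. The contact patch, however, retains a memory of the past motion, which can excite vibrations that static models miss \citep{Takacs}. Distributed friction models account for both memory and saturation through a transport equation for the deflection of the tread \citep{Canudas,Deur}. Coupling them with the ordinary differential equations (ODEs) of the chassis gives the semilinear ODE-PDE models of \citet{Model}.

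Three works address the control of these models. \citet{Tracking} solve a tracking problem in the linear case. The closest result is that of \citet[Theorems 3.1 and 3.2]{Source}, who combine passivity and backstepping to stabilize the semilinear model exponentially. They require a smallness condition on the equilibrium, another on the initial condition, two dissipativity inequalities that restrict the flexibility of the carcass, and steering on both axles. Their control law feeds back the distributed state or its estimate. Global guarantees and the removal of rear steering are among the extensions they propose. \citet{Singular} use singular perturbations to justify finite-dimensional designs, with or without rear steering. Those results are again local, and require a sufficiently small ratio of contact length to speed.

Several ideas used below come from the wider control literature. Chains of integrators can be globally stabilized by bounded feedback \citep{Teel}, also when the input is delayed \citep{Mazenc}, and forwarding handles marginally stable ODEs actuated through stable PDEs \citep{Marx}. Lyapunov functions containing the integral of a nonlinearity go back to Lur'e and Popov; see \citet[Chapter 7]{Khalil}. Steering so that the front axle is decoupled from the yaw motion is an idea developed for lumped models by \citet{Ackermann}; see also \citet{AckermannBunte}. The difficulty specific to the tire is that the slip multiplies the distributed state, so that saturation and memory cannot be separated into a static nonlinearity and a linear filter.

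The present work resolves this difficulty by exploiting the positivity of the tire equation. In the pressure-weighted $L^1$ norm, the tire forgets its past at a rate that does not depend on the slip history. Consequently, the gap between the actual and steady-state forces is bounded by a fixed convolution, which can be built into a Lyapunov functional. For positive nonincreasing pressure and locally Lipschitz friction, this gives the following results.
\begin{enumerate}
\item With all-wheel steering, an equilibrium at which both axle characteristics are differentiable is locally exponentially stabilizable exactly when one of them has nonzero slope. It is then globally stabilizable by a static feedback of the two lumped states (Theorem \ref{thm:AWS}). No smallness is required of the equilibrium, the initial condition, or the carcass flexibility, and the speed is arbitrary.
\item With front steering alone, a linear static law is globally stabilizing under two explicit inequalities on the speed and the rear contact length (Theorem \ref{thm:FWS}). This covers every equilibrium for Coulomb-viscous rear friction, and equilibria with zero rear slip for a class of Stribeck laws.
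\item Both designs remain global when only the slip velocities are measured (Theorem \ref{thm:OF}).
\end{enumerate}
For the oversteer vehicle of \citet{Source}, the second result applies at all speeds above $4.7\ \mathrm{m\,s^{-1}}$. Throughout, the word global refers to the mathematical model, which uses small-angle kinematics and does not limit the steering angles.

Section \ref{sect:model} presents the model and proves the memory estimate. Section \ref{sect:design} develops the controllers. Section \ref{sect:example} evaluates the conditions for a passenger car, and Section \ref{sect:concl} discusses what remains open.

\subsection*{Notation}
The Euclidean norm is $|\cdot|$, the canonical basis of $\mathbb{R}^2$ is $e_1,e_2$, and $I_2$ is the identity matrix. The spaces $L^2$ and $H^1$ consist of real functions on $(0,1)$, and real numbers are identified with constant functions. Further, $a^-\triangleq\max\{-a,0\}$, $\sat_\Delta(y)\triangleq\max\{-\Delta,\min\{y,\Delta\}\}$, $(K*u)(t)\triangleq\int_0^tK(t-s)u(s)\dif s$, and $0^0\triangleq1$. The letter $M$ denotes positive constants that may change from line to line.

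\section{Model description and preliminaries}\label{sect:model}

Section \ref{sect:eqs} recalls the model of \citet{Source}. Section \ref{sect:prelim} states the standing assumption and derives the properties of the tire needed for the design.

\subsection{Model description}\label{sect:eqs}

\subsubsection{Vehicle and tire dynamics}
At a constant forward speed $v_x>0$, the lateral velocity $v_y$ and yaw rate $r$ satisfy
\begin{equation}\label{eq:rigid}
\dot v_y=-\frac{F_{y1}+F_{y2}-F_{\mathrm w}}{m}-v_xr,\qquad
\dot r=-\frac{l_1F_{y1}-l_2F_{y2}-l_{\mathrm w}F_{\mathrm w}}{I_z}.
\end{equation}
Here $m,I_z>0$ are the mass and yaw inertia, $l_1,l_2>0$ locate the front and rear axles, and $F_{\mathrm w}$ is a constant wind force with lever arm $l_{\mathrm w}$. For $i\in\{1,2\}$, the axle force is
\begin{equation}\label{eq:force}
F_{yi}(t)=F_{zi}\sigma_i\av{z_i(\cdot,t)}_i,\qquad \av{\zeta}_i\triangleq\int_0^1\bar p_i(\xi)\zeta(\xi)\dif\xi,
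\end{equation}
with vertical load $F_{zi}>0$, micro-stiffness $\sigma_i>0$, and pressure distribution $\bar p_i$, normalized by $\av{1}_i=1$. The bristle deflection $z_i$ satisfies $z_i(0,t)=0$ and
\begin{equation}\label{eq:PDE}
\partial_tz_i+\lambda_i\partial_\xi z_i=2\phi_iv_i-g_i(v_i)\bigl(z_i-\psi_i\av{z_i}_i\bigr)
+\lambda_i\psi_i\Bigl(\bar p_i(1)z_i(1,t)-\int_0^1\bar p_i'z_i\dif\xi\Bigr).
\end{equation}
In \eqref{eq:PDE}, $\lambda_i\triangleq v_x/L_i$, where $L_i>0$ is the contact length, $\psi_i\in[0,1)$ measures the flexibility of the carcass, and $\phi_i\triangleq1-\psi_i$. Friction enters through
\begin{equation}\label{eq:g}
g_i(v)\triangleq\theta\sigma_i\frac{|v|_\varepsilon}{\mu_i(v)},\qquad |v|_\varepsilon\triangleq\sqrt{v^2+\varepsilon},
\end{equation}
with $\theta,\varepsilon\geq0$ and friction coefficient $\mu_i(v)>0$. The steering angles $\delta_1,\delta_2$ act on the slip velocities $v_1=v_y+l_1r-v_x\delta_1$ and $v_2=v_y-l_2r-v_x\delta_2$.

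\subsubsection{State-space representation}
Set $X\triangleq[v_y\ r]\T$, $U\triangleq[\delta_1\ \delta_2]\T$, $v\triangleq[v_1\ v_2]\T$, $F_y\triangleq[F_{y1}\ F_{y2}]\T$, and $z\triangleq(z_1,z_2)$. For $u\in\mathbb{R}$, define
\[
\mathscr B_i\zeta\triangleq\zeta-\psi_i\av{\zeta}_i,\qquad
\mathscr A_i(u)\zeta\triangleq-\mathscr B_i\bigl(\lambda_i\zeta'+g_i(u)\zeta\bigr),
\]
with domains $L^2$ and $\mathscr D\triangleq\{\zeta\in H^1\mid\zeta(0)=0\}$, respectively. The last bracket in \eqref{eq:PDE} equals $\av{\partial_\xi z_i}_i$, so the model reads
\begin{equation}\label{eq:sys}
\dot X=A_1X+G_1F_y+b,\qquad \dot z_i=\mathscr A_i(v_i)z_i+2\phi_iv_i,\qquad v=A_2X-v_xU,
\end{equation}
where
\[
A_1\triangleq\begin{bmatrix}0&-v_x\\0&0\end{bmatrix},\quad
A_2\triangleq\begin{bmatrix}1&l_1\\1&-l_2\end{bmatrix},\quad
G_1\triangleq-\begin{bmatrix}1/m&1/m\\ l_1/I_z&-l_2/I_z\end{bmatrix},\quad
b\triangleq\begin{bmatrix}F_{\mathrm w}/m\\ l_{\mathrm w}F_{\mathrm w}/I_z\end{bmatrix}.
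\]
The state space is $\mathcal X\triangleq\mathbb{R}^2\times L^2\times L^2$, and solutions are understood in the mild sense.

Since $\mathscr B_i^{-1}\zeta=\zeta+(\psi_i/\phi_i)\av{\zeta}_i$, each $\mathscr A_i(u)$ has a bounded inverse. The stationary deflection at constant slip $u$ \citep[cf.][]{Model} and the \emph{axle characteristic} are
\begin{equation}\label{eq:Z}
Z_i(u)(\xi)\triangleq\frac{2u}{\lambda_i}\int_0^\xi\eu^{-g_i(u)s/\lambda_i}\dif s,\qquad f_i(u)\triangleq F_{zi}\sigma_i\av{Z_i(u)}_i.
\end{equation}
Indeed, $\lambda_i\partial_\xi Z_i(u)+g_i(u)Z_i(u)=2u$, and hence $\mathscr A_i(u)Z_i(u)=-2\phi_iu$. An \emph{equilibrium} $(X^\star,z^\star)$ with input $U^\star$ is thus characterized by
\[
v^\star=A_2X^\star-v_xU^\star,\qquad z_i^\star=Z_i(v_i^\star),\qquad F_{yi}^\star=f_i(v_i^\star),\qquad A_1X^\star+G_1F_y^\star+b=0.
\]
The control objective is the following property, which implies global asymptotic and local exponential stability.

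\begin{definition}\label{def:K}
An equilibrium of a closed-loop system is \emph{globally $\mathcal K$-exponentially stable} if every initial condition generates a unique solution on $[0,\infty)$, and there exist $\omega>0$ and a nondecreasing function $\beta$ such that the deviation $x$ from the equilibrium always satisfies
\begin{equation}\label{eq:Kexp}
\norm{x(t)}\leq\beta\bigl(\norm{x(0)}\bigr)\eu^{-\omega t}\norm{x(0)},\qquad t\geq0.
\end{equation}
\end{definition}

\subsection{Assumptions and preliminaries}\label{sect:prelim}

The following assumption is in force in the rest of the paper.

\begin{assumption}[Pressure and friction]\label{ass:main}
For $i\in\{1,2\}$, the function $\bar p_i\in C^1([0,1])$ is positive and nonincreasing, and $g_i:\mathbb{R}\to[0,\infty)$ is locally Lipschitz.
\end{assumption}

The particular form \eqref{eq:g} matters only where $\mu_i$ is mentioned. Assumption \ref{ass:main} allows uniform and exponentially decreasing pressure, and every $\psi_i\in[0,1)$. It is weaker than the hypotheses of \citet{Source}. There, $\bar p_i$ is positive and $g_i$ is globally Lipschitz, and the strict dissipativity inequality, tested on functions concentrated near an interior point, forces $\bar p_i'<0$.

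The axle index is omitted in statements about a single tire. The norm $\norm{\zeta}\triangleq\av{\zeta^2}^{1/2}$ is equivalent to the usual one on $L^2$. The elastic energy of bristles and carcass is proportional to
\[
S(\zeta)\triangleq\tfrac12\av{\zeta\,\mathscr B^{-1}\zeta}=\tfrac12\norm{\zeta}^2+\tfrac{\psi}{2\phi}\av{\zeta}^2,\qquad \norm{\zeta}^2\leq2S(\zeta)\leq\norm{\zeta}^2/\phi.
\]
Passivity of distributed friction is a known property \citep{FrBD,Source}. With this storage function, it holds without any restriction on $\psi$.

\begin{proposition}[Passivity and well-posedness]\label{prop:wp}
For every continuous slip $v$ and every initial condition in $L^2$, the tire equation has a unique global solution, and
\begin{equation}\label{eq:pass}
S(z(t))-S(z(s))\leq\int_s^t\bigl(2v\av{z}-g(v)\norm{z}^2\bigr)\dif t',\qquad t\geq s\geq0.
\end{equation}
If $U=U(t,X)$ is continuous, and globally Lipschitz in $X$ uniformly in $t$, then \eqref{eq:sys} has a unique solution in $C^0([0,\infty);\mathcal X)$ for every initial condition in $\mathcal X$, and $X$ is of class $C^1$.
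\end{proposition}

\begin{proof}
The operator $\mathscr A_0\triangleq-\lambda\mathscr B\partial_\xi$ on $\mathscr D$ has a bounded inverse. It is dissipative for the inner product associated with $S$, because
\[
\av{\zeta\,\mathscr B^{-1}\mathscr A_0\zeta}=-\frac\lambda2\bar p(1)\zeta(1)^2+\frac\lambda2\int_0^1\bar p'\zeta^2\dif\xi\leq0.
\]
By the Lumer-Phillips theorem, it generates a contraction semigroup. The tire equation is $\dot z=\mathscr A_0z+\mathscr B(2v-g(v)z)$. A generator perturbed by a term that is continuous in time and Lipschitz on bounded sets has unique maximal mild solutions, which are global unless their norm blows up \citep[Theorem 6.1.4]{Pazy}. This applies to the tire and to \eqref{eq:sys}.

Inequality \eqref{eq:pass} is the energy inequality for a contraction semigroup with the continuous forcing $\mathscr B(2v-g(v)z)$. It is immediate for smooth data and forcing, and extends by density. It excludes blow-up for the tire. In \eqref{eq:sys}, $|v|\leq M(1+|X|)$ on bounded time intervals, so Gr\"onwall's inequality applied to $|X|^2+S_1(z_1)+S_2(z_2)$ excludes blow-up as well. Finally, $X$ is $C^1$ because $F_y$ is continuous.
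\end{proof}

The design rests on a different property of the tire. Define the \emph{memory kernel} and \emph{memory time}
\begin{equation}\label{eq:K}
K(t)\triangleq\psi^{\lfloor\lambda t\rfloor},\qquad \tau\triangleq\int_0^\infty K(t)\dif t=\frac{L}{\phi v_x}.
\end{equation}

\begin{lemma}[Uniform fading memory]\label{lem:memory}
Let $v$ be continuous, and let $\mathscr T(t,s)$ be the evolution family of $\dot\zeta=\mathscr A(v(t))\zeta$. Then, for all $\zeta_0\in L^2$ and $t\geq s\geq0$,
\begin{equation}\label{eq:memory}
\av{|\mathscr T(t,s)\zeta_0|}\leq K(t-s)\av{|\zeta_0|},\qquad \norm{\mathscr T(t,s)\zeta_0}\leq\phi^{-1}K(t-s)\norm{\zeta_0}.
\end{equation}
\end{lemma}

\begin{proof}
Take $s=0$ and write $g(t)$ for $g(v(t))$. Suppose first that $g(\cdot)$ is a nonnegative $C^1$ function and that $0\leq\zeta_0\in\mathscr D$. The solution $\zeta$ is then classical \citep[Theorem 6.1.5]{Pazy}, and satisfies $\partial_t\zeta+\lambda\partial_\xi\zeta+g\zeta=\psi J$, where
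\begin{equation}\label{eq:J}
J(t)\triangleq\av{\lambda\partial_\xi\zeta+g\zeta}=\lambda\bar p(1)\zeta(1,t)+\int_0^1\bigl(g(t)\bar p-\lambda\bar p'\bigr)\zeta\dif\xi.
\end{equation}
Averaging the equation gives
\begin{equation}\label{eq:mass}
\ddt\av{\zeta}=-\phi J.
\end{equation}
Extend $\zeta_0$ by zero to $\xi<0$. Integration along characteristics gives
\begin{equation}\label{eq:char}
\zeta(\xi,t)=\eu^{-\int_0^tg}\zeta_0(\xi-\lambda t)+\psi\int_{\max\{0,t-\xi/\lambda\}}^t\eu^{-\int_{t'}^tg}J(t')\dif t'.
\end{equation}
The weights on the right of \eqref{eq:J} are nonnegative, with total mass $\lambda\bar p(0)+g(t)$. Hence \eqref{eq:char} implies $J^-(t)\leq\psi(\lambda\bar p(0)+g(t))\int_0^tJ^-$. By Gr\"onwall's inequality, $J\geq0$. Thus $\zeta\geq0$, and $\av{\zeta}$ is nonincreasing.

For $t<1/\lambda$, this proves the first bound. Moreover, the first term of \eqref{eq:char} has norm at most $\norm{\zeta_0}$, since $\bar p$ is nonincreasing. By \eqref{eq:mass}, the second is at most $(\psi/\phi)\av{\zeta_0}$. As $1+\psi/\phi=1/\phi$, the second bound follows.

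For $t\geq1/\lambda$, the first term of \eqref{eq:char} vanishes, and \eqref{eq:mass} yields
\begin{equation}\label{eq:renew}
0\leq\zeta(\xi,t)\leq\frac\psi\phi\bigl(\av{\zeta(t-1/\lambda)}-\av{\zeta(t)}\bigr).
\end{equation}
Averaging \eqref{eq:renew} gives $\av{\zeta(t)}\leq\psi\av{\zeta(t-1/\lambda)}$, and the first bound follows by induction. Inserting it in \eqref{eq:renew} gives $\zeta(\xi,t)\leq\phi^{-1}K(t)\av{\zeta_0}$, and hence the second.

On bounded time intervals, mild solutions depend continuously on $\zeta_0\in L^2$ and on $g(\cdot)$ in the uniform norm. Positivity and both bounds therefore extend to continuous $g\geq0$ and to all nonnegative $\zeta_0\in L^2$. For general $\zeta_0$, positivity gives $|\mathscr T(t,0)\zeta_0|\leq\mathscr T(t,0)|\zeta_0|$.
\end{proof}

The proof treats the carcass term as the birth term of a renewal equation, a structure familiar from population dynamics \citep{Perthame}. The next identity compares the tire with a moving stationary profile.

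\begin{lemma}\label{lem:lag}
Let $z$ solve the tire equation with continuous slip $v$, and let $u:[0,\infty)\to\mathbb{R}$ be locally Lipschitz. Then
\begin{equation}\label{eq:lag}
z(t)-Z(u(t))=\mathscr T(t,0)\bigl[z(0)-Z(u(0))\bigr]+\int_0^t\mathscr T(t,s)\Bigl[\eta(s)-\frac{\mathrm d}{\mathrm ds}Z(u(s))\Bigr]\dif s,
\end{equation}
where $\eta\triangleq2\phi(v-u)-(g(v)-g(u))\mathscr BZ(u)$. For $u$ and $v$ in a bounded set, $\norm{\eta}\leq M|v-u|$.
\end{lemma}

\begin{proof}
By \eqref{eq:Z}, $Z$ is locally Lipschitz from $\mathbb{R}$ to $\mathscr D\subset H^1$. Also, $\mathscr A(v)Z(u)+2\phi v=\eta$. Thus $Z(u(\cdot))$ is a strong, and hence mild, solution of $\dot\zeta=\mathscr A(v)\zeta+2\phi v-\eta+\ddt Z(u)$. Subtracting it from $z$ and applying variation of constants gives \eqref{eq:lag}. The last claim holds because $g$ is locally Lipschitz.
\end{proof}

\section{Controller design}\label{sect:design}

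Fix an equilibrium, and write $X_\delta\triangleq X-X^\star$, $F_{\delta i}\triangleq F_{yi}-F_{yi}^\star$, and $x\triangleq(X_\delta,z-z^\star)$. Section \ref{sect:SF} analyzes a family of static laws and treats all-wheel steering. Section \ref{sect:FWS} selects the member of the family that does not move the rear wheels. Section \ref{sect:OF} adds an observer.

\subsection{State-feedback controller design}\label{sect:SF}

The strategy is to hold the slip of one axle at its equilibrium value, and to stabilize the chassis with the force of the other. Let $i$ be the latter axle and $j$ the former, and set $\bar l_1\triangleq l_1$, $\bar l_2\triangleq-l_2$. Given gains $c,k>0$, introduce the coordinates
\begin{equation}\label{eq:yw}
y\triangleq h\T X_\delta,\qquad w\triangleq h_1v_x(r-r^\star),\qquad h_1\triangleq-\frac{kI_z}{\bar l_iv_x},\qquad h_2\triangleq\frac{I_z}{\bar l_i}\Bigl(c-\frac{h_1}{m}\Bigr).
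\end{equation}
The map $X_\delta\mapsto(y,w)$ is invertible, and \eqref{eq:rigid} becomes
\begin{equation}\label{eq:ywdyn}
\dot y=-w-cF_{\delta i}-c'F_{\delta j},\qquad \dot w=kF_{\delta i}+k'F_{\delta j},
\end{equation}
with $c'\triangleq h_1/m+h_2\bar l_j/I_z$ and $k'\triangleq k\bar l_j/\bar l_i$. The control law is $U=\kappa(X)$, where
\begin{equation}\label{eq:law}
\kappa(X)\triangleq U^\star+\frac1{v_x}\Bigl(A_2X_\delta-e_i\,\chi(h\T X_\delta)\Bigr),
\end{equation}
and $\chi:\mathbb{R}\to\mathbb{R}$ is globally Lipschitz with $\chi(0)=0$. It imposes $v_j=v_j^\star$ and $v_i=v_i^\star+\chi(y)$. The corresponding steady-state force increment is
\[
f(y)\triangleq f_i(v_i^\star+\chi(y))-f_i(v_i^\star).
\]
From now on, $K$ and $\tau$ without an index refer to axle $i$.

\begin{assumption}[Design conditions]\label{ass:design}
Either $\chi$ is bounded, or $\chi(y)=y$ and $h\T=e_i\T A_2$. Moreover, there exist $C>0$, $\Gamma\geq1$, and a nondecreasing $C$-Lipschitz function $q$ with $q(0)=0$ such that, for all $y,y'\in\mathbb{R}$ and $\bar y>0$,
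\begin{subequations}
\begin{gather}
F_{zi}\sigma_i\bigl\langle|Z_i(v_i^\star+\chi(y))-Z_i(v_i^\star+\chi(y'))|\bigr\rangle_i\leq|q(y)-q(y')|,\label{eq:C1}\\
|q(y)|\leq\Gamma|f(y)|,\qquad \inf_{0<|y|\leq\bar y}f(y)/y>0,\label{eq:C2}\\
\nu_1\triangleq cC\tau\leq\tfrac12,\qquad \nu_2\triangleq\Gamma k\tau/c\leq\tfrac18.\label{eq:C3}
\end{gather}
\end{subequations}
\end{assumption}

These conditions will be verified in Theorems \ref{thm:AWS} and \ref{thm:FWS}. By \eqref{eq:C1}, $|f(y)|\leq|q(y)|\leq C|y|$. Both $f$ and $q$ have the sign of $y$, so that $\Phi(y)\triangleq\int_0^yf$ satisfies
\begin{equation}\label{eq:Phi}
\frac{q(y)^2}{2C\Gamma}\leq\frac1\Gamma\int_0^yq\leq\Phi(y)\leq\frac C2y^2.
\end{equation}
Since $q$ is nondecreasing and $q(\pm1)\neq0$, it follows that $\Phi(y)\to\infty$ as $|y|\to\infty$.

To prepare for output feedback, the analysis is carried out for $U=\kappa(X-\tilde X)$, where $\tilde X$ is a continuous error signal. Fix $\omega_0>0$ such that $K_1(t),K_2(t)\leq M\eu^{-2\omega_0t}$, fix $R>0$, and suppose that
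\begin{equation}\label{eq:data}
\norm{x(0)}_{\mathcal X}\leq\rho,\qquad |\tilde X(t)|\leq\rho\,\eu^{-\omega_0t},\qquad 0\leq\rho\leq R.
\end{equation}
The solution is global by Proposition \ref{prop:wp}. In the three steps below, constants may depend on the model, the design, $\omega_0$, and $R$, but not on $\rho$, $t$, or the particular solution.

\subsubsection{Step 1}
The first step reduces the closed loop to a planar system with memory. The slip velocities are
\begin{equation}\label{eq:slip}
v=v^\star+A_2\tilde X+e_i\,\chi(y-h\T\tilde X).
\end{equation}
For axle $j$, Lemma \ref{lem:lag} with $u\equiv v_j^\star$ and the second bound in \eqref{eq:memory} give
\begin{equation}\label{eq:zj}
\norm{z_j(t)-z_j^\star}\leq M\rho\,\eu^{-\omega_0t}.
\end{equation}

For axle $i$, apply Lemma \ref{lem:lag} with $u=v_i^\star+\chi(y)$. If $\chi$ is bounded, then $u$ and $v_i$ are bounded and $|v_i-u|\leq M|\tilde X|$. In the other case of Assumption \ref{ass:design}, \eqref{eq:slip} gives $v_i=u$. In both cases, $\norm{\eta(t)}\leq M\rho\,\eu^{-\omega_0t}$. Also, $\norm{z_i(0)-Z_i(u(0))}\leq M\rho$.

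Write $\dot q\triangleq\ddt q(y(t))$. Since $q$ is nondecreasing and $C$-Lipschitz, and by \eqref{eq:C1}, for almost every $t$
\begin{equation}\label{eq:qdot}
\dot q=\vartheta\dot y\quad\text{for some }\vartheta(t)\in[0,C],\qquad F_{zi}\sigma_i\Bigl\langle\Bigl|\ddt Z_i(u)\Bigr|\Bigr\rangle_i\leq|\dot q|.
\end{equation}
Now average \eqref{eq:lag}. Use the first bound in \eqref{eq:memory} for the derivative term, and the second for the other two. This gives $|F_{\delta i}-f(y)|\leq K*|\dot q|+M\rho\,\eu^{-\omega_0t}$.

Set $F\triangleq F_{\delta i}+(c'/c)F_{\delta j}$ and $d\triangleq(k'-kc'/c)F_{\delta j}$. Then \eqref{eq:ywdyn} and \eqref{eq:zj} yield
\begin{equation}\label{eq:reduced}
\dot y=-w-cF,\qquad \dot w=kF+d,\qquad |F-f(y)|\leq n+D,\qquad |d|\leq D,
\end{equation}
where $n\triangleq K*|\dot q|$ and $D(t)\triangleq M_0\rho\,\eu^{-\omega_0t}$ for a suitable constant $M_0$.

\subsubsection{Step 2}
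The second step constructs a Lyapunov functional for \eqref{eq:reduced}. Let $\bar K(t)\triangleq\int_t^\infty K$. Then $\bar K(0)=\tau$, and $\bar K(t)\leq\bar K(\lfloor\lambda_it\rfloor/\lambda_i)=\tau K(t)$. Define
\[
N\triangleq\bar K*|\dot q|,\qquad P\triangleq\bar K*\dot q^2,\qquad Q\triangleq\tau K*\dot q^2.
\]
The functions $N$ and $P$ are locally Lipschitz and vanish at $t=0$. Differentiation, the inequality $\bar K\leq\tau K$, and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:NPQ}
\dot N=\tau|\dot q|-n,\quad \tau\dot P=\tau^2\dot q^2-Q,\quad N\leq\tau n,\quad P\leq Q,\quad n^2\leq Q,\quad N^2\leq\tau^2P.
\end{equation}
The Lyapunov functional is
\begin{equation}\label{eq:V}
V\triangleq E+\tfrac85\tau\,w\,q(y)+|w|N+\tfrac35c\tau P,\qquad E\triangleq\Phi(y)+\frac{w^2}{2k}.
\end{equation}
By \eqref{eq:Phi} and \eqref{eq:C3}, $\tau|wq|\leq\tau\sqrt{C\Gamma k}\,E=\sqrt{\nu_1\nu_2}\,E\leq E/4$. Therefore,
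\begin{equation}\label{eq:Vbounds}
\tfrac35(E+c\tau P)\leq V\leq M(E+P),\qquad |w|+|q|+N\leq M\sqrt V.
\end{equation}
By \eqref{eq:reduced} and \eqref{eq:NPQ}, almost everywhere,
\begin{align*}
\dot E&=-cfF+w(F-f)+wd/k\leq-cfF+|w|n+(1+1/k)|w|D,\\
\ddt(wq)&\leq k|Fq|+w\dot q+|q|D,\\
\ddt(|w|N)&\leq k\tau|F|n+\tau|w\dot q|-|w|n+ND.
\end{align*}
The two terms $|w|n$ cancel, which is the purpose of $|w|N$ in \eqref{eq:V}. They could not be absorbed by the dissipation, since $f$ may be bounded while $w$ is not. Hence
\begin{equation}\label{eq:Vdot1}
\dot V\leq-cfF+k\tau|F|n+\tfrac85k\tau|Fq|-\tfrac35cQ+\Theta+MD\sqrt V,
\end{equation}
where $\Theta\triangleq\tau|w\dot q|+\tfrac85\tau w\dot q+\tfrac35c\tau^2\dot q^2$.

To bound $\Theta$, insert $\dot q=\vartheta\dot y$ and recall that $c\tau\vartheta\leq\frac12$. For real numbers $a$ and $a'$, one has $|aa'|+aa'\leq\frac12(a+a')^2$. Since $w+\dot y=-cF$, it follows that
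\[
\Theta\leq\tau\vartheta\Bigl[\bigl(|w\dot y|+w\dot y\bigr)+\tfrac3{10}\bigl(2w\dot y+\dot y^2\bigr)\Bigr]
\leq\tfrac45\tau\vartheta(w+\dot y)^2\leq\tfrac25cF^2.
\]
For the other terms, $n^2\leq Q$, \eqref{eq:C2}, and $k\tau\leq\Gamma k\tau\leq c/8$ give
\begin{align*}
-fF&=-\tfrac12f^2-\tfrac12F^2+\tfrac12(F-f)^2\leq-\tfrac12f^2-\tfrac12F^2+\tfrac{21}{40}Q+\tfrac{21}2D^2,\\
k\tau|F|n&\leq\tfrac1{16}c\,(F^2+Q),\\
\tfrac85k\tau|Fq|&\leq\tfrac15c\,|Ff|\leq c\bigl(\tfrac13f^2+\tfrac3{100}F^2\bigr).
\end{align*}
In \eqref{eq:Vdot1}, the total coefficient of $cF^2$ is $-\frac12+\frac25+\frac1{16}+\frac3{100}<0$, and that of $cQ$ is $\frac{21}{40}+\frac1{16}-\frac35=-\frac1{80}$. Thus
\begin{equation}\label{eq:Vdot2}
\dot V\leq-\frac c6f^2-\frac c{80}Q+M\bigl(D\sqrt V+D^2\bigr).
\end{equation}

\subsubsection{Step 3}
The last step deduces exponential decay. By \eqref{eq:Phi} and \eqref{eq:Vbounds}, $V(0)\leq M\rho^2$. Integrating \eqref{eq:Vdot2} gives
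\[
\sup_{[0,t]}V\leq M\rho^2+M\rho\sup_{[0,t]}\sqrt V,
\]
so $V\leq M\rho^2$ at all times. Since $\Phi$ is radially unbounded, $|y(t)|\leq\bar y$ for a constant $\bar y$. On this interval, \eqref{eq:C2} shows that $y^2$, $f(y)^2$, and $\Phi(y)$ are comparable. Consequently,
\begin{equation}\label{eq:comp}
y^2+w^2\leq MV,\qquad V\leq M(f^2+w^2+Q).
\end{equation}
Furthermore, $F^2\leq3(f^2+Q+D^2)$, and therefore
\[
\ddt(wy)=-w^2-cwF+kFy+dy\leq-\tfrac12w^2+M(f^2+Q+D^2).
\]
Let $W\triangleq V+\gamma_0wy$. For a sufficiently small constant $\gamma_0>0$, one has $V/2\leq W\leq2V$ and
\[
\dot W\leq-\frac c{12}f^2-\frac c{160}Q-\frac{\gamma_0}2w^2+M\bigl(D\sqrt V+D^2\bigr)\leq-2\omega_RW+MD^2
\]
for some $\omega_R\in(0,\omega_0)$, by \eqref{eq:comp} and Young's inequality. Hence $|y|+|w|\leq M\rho\,\eu^{-\omega_Rt}$.

By \eqref{eq:slip}, $|v_i-v_i^\star|$ obeys a bound of the same form. So does $\norm{z_i-z_i^\star}$, by Lemma \ref{lem:lag} with $u\equiv v_i^\star$ and Lemma \ref{lem:memory}. Together with \eqref{eq:zj}, this gives
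\begin{equation}\label{eq:semi}
\norm{x(t)}_{\mathcal X}\leq M_R\,\rho\,\eu^{-\omega_Rt},\qquad t\geq0.
\end{equation}

\begin{proposition}\label{prop:core}
Under Assumptions \ref{ass:main} and \ref{ass:design}, for every $R>0$ there exist $M_R\geq1$ and $\omega_R>0$ such that \eqref{eq:data} implies \eqref{eq:semi}. Moreover, the law $U=\kappa(X)$ renders the equilibrium globally $\mathcal K$-exponentially stable in $\mathcal X$.
\end{proposition}

\begin{proof}
The first claim was proved in Steps 1 to 3. For the second, take $\tilde X=0$ and $\rho=\norm{x(0)}_{\mathcal X}\leq R$, and choose $T_R\geq0$ with $M_RR\,\eu^{-\omega_RT_R}\leq1$. The closed loop is autonomous, so \eqref{eq:semi} with $R=1$ applies from time $T_R$ onward. Thus
\[
\norm{x(t)}_{\mathcal X}\leq M_1M_R\,\eu^{\omega_1T_R}\eu^{-\omega_1t}\norm{x(0)}_{\mathcal X},\qquad t\geq0.
\]
This is \eqref{eq:Kexp} with $\omega=\omega_1$, where $\beta(R)$ is the least constant valid on the ball of radius $R$.
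\end{proof}

The first main result identifies the equilibria that can be stabilized exponentially, and shows that all of them can be stabilized globally.

\begin{theorem}[All-wheel steering]\label{thm:AWS}
Consider \eqref{eq:sys} under Assumption \ref{ass:main}, with any $v_x>0$. Let $(X^\star,z^\star)$ be an equilibrium such that $f_i$ is differentiable at $v_i^\star$, $i\in\{1,2\}$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] At least one of $f_1'(v_1^\star)$ and $f_2'(v_2^\star)$ is nonzero.
\item[(ii)] A static law \eqref{eq:law}, with $\chi=\pm\sat_\Delta$ for some $\Delta>0$, renders the equilibrium globally $\mathcal K$-exponentially stable in $\mathcal X$.
\item[(iii)] The equilibrium is locally exponentially stabilizable, in the following open-loop sense. There exist $M,\omega>0$ such that every sufficiently small $x(0)$ admits a continuous input with
\[
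\norm{x(t)}_{\mathcal X}+|U(t)-U^\star|\leq M\eu^{-\omega t}\norm{x(0)}_{\mathcal X},\qquad t\geq0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Choose $i$ with $a\triangleq f_i'(v_i^\star)\neq0$, and $\Delta>0$ such that
\[
|f_i(v_i^\star+u)-f_i(v_i^\star)-au|\leq\tfrac12|au|\qquad\text{for }|u|\leq\Delta.
\]
Let $C$ be a Lipschitz constant of $F_{zi}\sigma_iZ_i$ on $[v_i^\star-\Delta,v_i^\star+\Delta]$ for the norm $\av{|\cdot|}_i$, so that $C\geq|a|$. Set
\[
\chi=\sgn(a)\sat_\Delta,\qquad q=C\sat_\Delta,\qquad \Gamma=\frac{2C}{|a|},\qquad 0<c\leq\frac1{2C\tau},\qquad 0<k\leq\frac{c}{8\Gamma\tau}.
\]
Then \eqref{eq:C1} and \eqref{eq:C3} hold by construction. Also, $f(y)/\sat_\Delta(y)\geq|a|/2$ for $y\neq0$, which gives \eqref{eq:C2}. Proposition \ref{prop:core} applies.

(ii)$\Rightarrow$(iii). Use the input generated by the feedback, which is Lipschitz with $\kappa(X^\star)=U^\star$.

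(iii)$\Rightarrow$(i). Suppose that both slopes vanish. Take $z(0)=z^\star$ and $X_\delta(0)=\rho e_2$ with $\rho>0$ small, and the input given by (iii). For either axle, put $\zeta_i\triangleq z_i-Z_i(v_i)$ and $\tilde g_i\triangleq g_i(v_i)-g_i(v_i^\star)$. Each of $|v_i-v_i^\star|$, $\norm{\zeta_i}$, and $|\tilde g_i|$ is at most $M\rho\,\eu^{-\omega t}$. The tire equation is $\dot z_i=\mathscr A_i(v_i^\star)\zeta_i-\tilde g_i\mathscr B_i\zeta_i$. Its integrated form, which is valid for mild solutions, gives
\[
\mathscr A_i(v_i^\star)^{-1}\bigl(z_i(t)-z_i^\star\bigr)=\int_0^t\zeta_i\dif s-\mathscr A_i(v_i^\star)^{-1}\mathscr B_i\int_0^t\tilde g_i\zeta_i\dif s.
\]
Letting $t\to\infty$ shows that $\int_0^\infty\zeta_i\dif t=O(\rho^2)$. Since $f_i'(v_i^\star)=0$, it follows that
\[
\int_0^\infty F_{\delta i}\dif t=\int_0^\infty\bigl(f_i(v_i)-f_i(v_i^\star)\bigr)\dif t+O(\rho^2)=o(\rho)\qquad\text{as }\rho\to0.
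\]
But integrating the yaw equation in \eqref{eq:rigid} gives $I_z\rho=\int_0^\infty(l_1F_{\delta1}-l_2F_{\delta2})\dif t$, a contradiction.
\end{proof}

\begin{remark}
By \eqref{eq:Z}, $f_i(u)/u$ extends to a positive continuous function, so $f_i'(0)$ always exists and is positive. If $\mu_i$ is differentiable away from zero, then $f_i$ is differentiable everywhere, and Theorem \ref{thm:AWS} decides every equilibrium, including those beyond the peak of an axle characteristic. Without differentiability, the proof of (ii) only needs the difference quotients of one $f_i$ at $v_i^\star$ to keep one sign and stay away from zero locally.
\end{remark}

\begin{remark}
The control law in \citet[Theorem 3.1]{Source} is a bounded affine function of $x$, so the conclusion of that theorem implies (iii). Hence every equilibrium it covers, and at which the characteristics are differentiable, is globally stabilized by \eqref{eq:law}, with no feedback of the distributed state.
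\end{remark}

When the tires saturate, the form of the estimate \eqref{eq:Kexp} cannot be improved to global exponential stability.

\begin{proposition}\label{prop:noGES}
If $\theta>0$ and $\mu_1,\mu_2$ are bounded, no controller producing continuous inputs achieves \eqref{eq:Kexp} with a bounded function $\beta$.
\end{proposition}

\begin{proof}
By \eqref{eq:g}, $2|v|\leq M_0\,g(v)$ on both axles for some $M_0$. The integrand in \eqref{eq:pass} is then at most $g(v)\norm{z}(M_0-\norm{z})$, which is nonpositive whenever $2S(z)\geq M_0^2/\phi$. Hence $2S(z(t))\leq\max\{2S(z(0)),M_0^2/\phi\}$ for every input. Starting from $z(0)=z^\star$ and $X_\delta(0)=\rho e_2$, one obtains $|r(t)-r^\star|\geq\rho-Mt$, with $M$ independent of $\rho$ and of the input. Dividing \eqref{eq:Kexp} by $\rho$ and letting $\rho\to\infty$ gives $\sup\beta\geq\eu^{\omega t}$ for every $t$.
\end{proof}

\subsection{Front-steering controller design}\label{sect:FWS}

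Choose
\begin{equation}\label{eq:frontgains}
i=2,\qquad c=\frac1m+\frac{l_2^2}{I_z},\qquad k=\frac{v_xl_2}{I_z},\qquad \chi(y)=y.
\end{equation}
Then \eqref{eq:yw} gives $h\T=[1\ {-l_2}]=e_2\T A_2$, and \eqref{eq:law} reduces to
\begin{equation}\label{eq:front}
\delta_1=\frac{v_y+l_1r-v_1^\star}{v_x},\qquad \delta_2\equiv\delta_2^\star.
\end{equation}
The rear wheels are fixed, with $\delta_2^\star=0$ for a conventional car. The front wheels follow the velocity of their axle at a constant slip angle. Apart from the set point $v_1^\star$, the law involves no tire or inertial parameter.

Let $C_2\triangleq2F_{z2}\sigma_2L_2\av{\xi}_2$, which is the rear cornering stiffness of the linear tire. Two classes of rear friction laws are considered.
\begin{enumerate}
\item[(a)] $0\leq ug_2'(u)\leq g_2(u)$ for almost every $u$, and the equilibrium is arbitrary. In this case, set $\Gamma\triangleq1$.
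\item[(b)] $\theta>0$, $\varepsilon=0$, and $\mu_2(u)=\mu_{\mathrm d}+(\mu_{\mathrm s}-\mu_{\mathrm d})\eu^{-(u/v_{\mathrm S})^2}+\mu_{\mathrm v}|u|$, with $0<\mu_{\mathrm d}\leq\mu_{\mathrm s}\leq2\mu_{\mathrm d}$, $v_{\mathrm S}>0$, and $\mu_{\mathrm v}\geq0$. The equilibrium has $v_2^\star=0$. In this case, set $\Gamma\triangleq2\mu_{\mathrm s}/\mu_{\mathrm d}-1$.
\end{enumerate}
Case (a) includes every Coulomb-viscous law $\mu_2(u)=\mu_{\mathrm d}+\mu_{\mathrm v}|u|_\varepsilon$ with $\mu_{\mathrm d}>0$ and $\mu_{\mathrm v},\theta,\varepsilon\geq0$, since then $ug_2'=g_2\,(\mu_{\mathrm d}/\mu_2)\,u^2/(u^2+\varepsilon)$ for $u\neq0$. Case (b) is the usual Stribeck law.

\begin{theorem}[Front steering]\label{thm:FWS}
Consider \eqref{eq:sys} under Assumption \ref{ass:main}, in case (a) or (b), and suppose that
\begin{equation}\label{eq:frontcond}
v_x^2\geq\frac{2C_2L_2}{\phi_2}\Bigl(\frac1m+\frac{l_2^2}{I_z}\Bigr),\qquad \frac{8\Gamma L_2}{\phi_2}\leq l_2+\frac{I_z}{ml_2}.
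\end{equation}
Then the linear law \eqref{eq:front} renders the equilibrium globally $\mathcal K$-exponentially stable in $\mathcal X$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:core}, it suffices to verify Assumption \ref{ass:design}. Take $C\triangleq C_2/v_x$. By \eqref{eq:K} and \eqref{eq:frontgains}, the inequalities \eqref{eq:frontcond} are exactly \eqref{eq:C3}. Define
\[
q(y)\triangleq F_{z2}\sigma_2\int_{v_2^\star}^{v_2^\star+y}\av{|\partial_uZ_2(u)|}_2\dif u.
\]
This function is nondecreasing and satisfies \eqref{eq:C1}. It remains to prove that it is $C$-Lipschitz and satisfies \eqref{eq:C2}.

For almost every $u$, write $ug_2'(u)=(1-\gamma)g_2(u)$, taking $\gamma=0$ where $g_2(u)=0$. Differentiating \eqref{eq:Z} and integrating by parts gives
\begin{equation}\label{eq:dZ}
\partial_uZ_2=(1-\gamma)\frac{2\xi}{\lambda_2}\eu^{-g_2\xi/\lambda_2}+\gamma\frac{Z_2}{u},\qquad\text{where}\qquad
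\frac{2\xi}{\lambda_2}\eu^{-g_2\xi/\lambda_2}\leq\frac{Z_2}u\leq\frac{2\xi}{\lambda_2}.
\end{equation}

In case (a), $\gamma\in[0,1]$, so $\partial_uZ_2$ lies between the two outer bounds in \eqref{eq:dZ}. Hence $q=f$ and
\begin{equation}\label{eq:slope}
C\eu^{-g_2(u)/\lambda_2}\leq f_2'(u)\leq C
\end{equation}
almost everywhere. This proves both claims.

In case (b), $f=f_2$ and $q$ are odd, so it suffices to consider positive arguments. Here $\gamma=u\mu_2'/\mu_2$, and $|\gamma|\leq1$ because $-(2/\eu)(\mu_{\mathrm s}-\mu_{\mathrm d})\leq u\mu_2'\leq\mu_{\mathrm v}u$. Thus \eqref{eq:dZ} gives
\[
|\partial_uZ_2|\leq\frac{2\xi}{\lambda_2},\qquad (\partial_uZ_2)^-\leq\gamma^-\frac{Z_2}{u}=(\mu_2')^-\frac{Z_2}{\mu_2}.
\]
The first bound shows that $q$ is $C$-Lipschitz. Since $\gamma\leq1$, the function $g_2$ is nondecreasing on $(0,\infty)$, and so is $Z_2/\mu_2=2(1-\eu^{-g_2\xi/\lambda_2})/(\theta\sigma_2)$. Therefore, for $y>0$,
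\[
q(y)-f(y)=2F_{z2}\sigma_2\int_0^y\av{(\partial_uZ_2)^-}_2\dif u
\leq\frac{2f(y)}{\mu_2(y)}\int_0^y(\mu_2')^-\dif u\leq2\,\frac{\mu_{\mathrm s}-\mu_{\mathrm d}}{\mu_{\mathrm d}}f(y).
\]
This is $q\leq\Gamma f$. Finally, $f(y)/y$ extends to a positive continuous function by \eqref{eq:Z}, which completes \eqref{eq:C2}.
\end{proof}

The conditions \eqref{eq:frontcond} do not involve the front tire and place no upper limit on the speed. They therefore apply to oversteer vehicles above the critical speed.

\begin{remark}\label{rem:sharp}
Neither inequality in \eqref{eq:frontcond} can be omitted for the law \eqref{eq:front}, although the constants are not optimized. Take $\theta=0$, $\psi_2=0$, and $\bar p_2\equiv1$. The closed loop is linear. It has a solution with $z_1=z_1^\star$ and $x$ proportional to $\eu^{st/\tau}$ whenever $s\neq0$ solves
\[
s^2+2\nu_1(s+\nu_2)\frac{s-1+\eu^{-s}}{s^2}=0.
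\]
For $(\nu_1,\nu_2)=(2\pi^2,0)$, the root $s=2\pi\mathrm i$ is simple, and implicit differentiation gives $\mathrm ds/\mathrm d\nu_2=1/3$. The loop is thus unstable for $\nu_1=2\pi^2$ and small $\nu_2>0$, where only the first inequality fails. This is a low-speed vibration of the kind described by \citet{Takacs}. For fixed $\nu_2>3$ and $\nu_1\to0$, the implicit function theorem in the variable $s/\sqrt{\nu_1}$ gives a root
\[
s=\mathrm i\sqrt{\nu_1\nu_2}+\nu_1(\nu_2-3)/6+O(\nu_1^{3/2}).
\]
The loop is again unstable, and only the second inequality fails.
\end{remark}

\subsection{Output-feedback controller design}\label{sect:OF}

Suppose now that only the slip vector $v$ is measured. Up to a known invertible scaling, this is the output used by \citet{Source}. Their cascaded observer can be retained. With a gain $p>0$, it reads
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\hat X}&=A_1\hat X+G_1\hat F_y+b+(A_1+pI_2)A_2^{-1}\bigl(v-A_2\hat X+v_xU\bigr),\\
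\dot{\hat z}_i&=\mathscr A_i(v_i)\hat z_i+2\phi_iv_i,\qquad \hat F_{yi}\triangleq F_{zi}\sigma_i\av{\hat z_i}_i,\qquad i\in\{1,2\}.
\end{aligned}
\end{equation}

\begin{theorem}[Output feedback]\label{thm:OF}
Let $\kappa$ be the law constructed in the proof of Theorem \ref{thm:AWS} under its hypotheses and condition (i), or the law \eqref{eq:front} under the hypotheses of Theorem \ref{thm:FWS}. Then, for every $p>0$, the equilibrium $(X^\star,z^\star,X^\star,z^\star)$ of \eqref{eq:sys} and \eqref{eq:obs} with $U=\kappa(\hat X)$ is globally $\mathcal K$-exponentially stable in $\mathcal X\times\mathcal X$.
\end{theorem}

\begin{proof}
Since $|v|\leq M(1+|X|+|\hat X|)$, and \eqref{eq:pass} holds for both $z_i$ and $\hat z_i$, the proof of Proposition \ref{prop:wp} gives unique global solutions. The error $\tilde x=(\tilde X,\tilde z)\triangleq(X-\hat X,z-\hat z)$ satisfies
\[
\tilde z_i(t)=\mathscr T_i(t,0)\tilde z_i(0),\qquad \dot{\tilde X}=-p\tilde X+G_1(F_y-\hat F_y).
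\]
Choose $\omega_0$ in Section \ref{sect:SF} so that also $\omega_0<p$. Lemma \ref{lem:memory} then gives $\norm{\tilde x(t)}_{\mathcal X}\leq M_{\mathrm o}\eu^{-\omega_0t}\norm{\tilde x(0)}_{\mathcal X}$, with $M_{\mathrm o}\geq1$ independent of the solution. Thus \eqref{eq:data} holds with $\rho=M_{\mathrm o}\norm{(x(0),\tilde x(0))}$ and any $R\geq\rho$.

Both laws satisfy Assumption \ref{ass:design}. Proposition \ref{prop:core} therefore gives an exponential bound for $(x,\tilde x)$, proportional to its initial norm, on every ball of initial conditions. The augmented system is autonomous, so the rate can be made independent of the ball as in the proof of that proposition.
\end{proof}

\section{Numerical example}\label{sect:example}

This section evaluates the hypotheses for the oversteer vehicle of \citet[Table 1]{Source}. The figures follow from the formulas above, and no simulation is involved. The relevant data are listed in Table \ref{tab:par}. In addition, $\theta=1$, $\varepsilon=0$, $\mu_i\equiv1$, and $\bar p_i(\xi)$ is proportional to $\eu^{-0.1\xi}$.

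\begin{table}[ht]
\centering
\begin{tabular}{|c|l|c|c|}
\hline
Parameter & Description & Unit & Value\\
\hline
$m$ & Mass & kg & 1300\\
$I_z$ & Yaw inertia & $\mathrm{kg\,m^2}$ & 2000\\
$l_2$ & Distance to the rear axle & m & 1\\
$F_{z2}$ & Rear vertical load & N & 3720\\
$L_2$ & Rear contact length & m & 0.09\\
$\sigma_2$ & Rear micro-stiffness & $\mathrm{m^{-1}}$ & 269\\
$\phi_2$ & Rear carcass parameter & -- & 0.92\\
\hline
\end{tabular}
\caption{Parameters entering \eqref{eq:frontcond}.}
\label{tab:par}
\end{table}

By \eqref{eq:Z} and \eqref{eq:slope}, which here applies to both axles, each $f_i$ has positive slope and maps $\mathbb{R}$ onto $(-2F_{zi},2F_{zi})$. A yaw rate $r^\star$ requires the forces
\[
F_{y1}^\star=\frac{l_2(F_{\mathrm w}-mv_xr^\star)+l_{\mathrm w}F_{\mathrm w}}{l_1+l_2},\qquad
F_{y2}^\star=\frac{l_1(F_{\mathrm w}-mv_xr^\star)-l_{\mathrm w}F_{\mathrm w}}{l_1+l_2}.
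\]
It therefore corresponds to an equilibrium, unique if $\delta_2^\star=0$, exactly when $|F_{yi}^\star|<2F_{zi}$ on both axles. Theorem \ref{thm:AWS} applies to all these equilibria, at every speed.

For front steering, $\av{\xi}_2\approx0.4917$ and $C_2\approx8.86\cdot10^4$ N. The first inequality in \eqref{eq:frontcond} holds for $v_x\geq4.7\ \mathrm{m\,s^{-1}}$. The second holds because $8L_2/\phi_2\approx0.783$ m, whereas $l_2+I_z/(ml_2)\approx2.538$ m. Above this speed, and in particular at the $50\ \mathrm{m\,s^{-1}}$ considered by \citet{Source}, the law \eqref{eq:front} globally stabilizes every steady motion strictly within the friction limits. The second inequality also holds with $\Gamma=3$, so every Stribeck law of case (b) is covered at zero rear slip.

\section{Conclusions}\label{sect:concl}

For positive nonincreasing contact pressure and locally Lipschitz friction, the distributed tire has a fading memory that is uniform in the slip. This property leads to global stabilization of the semilinear single-track model by static feedback of the lumped states. With all-wheel steering and differentiable axle characteristics, the design applies to exactly those equilibria that are locally exponentially stabilizable. With front steering, it applies to the friction laws and equilibria of Section \ref{sect:FWS} under the two inequalities \eqref{eq:frontcond}. Both designs admit an observer-based implementation.

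Several questions remain open. The analysis does not optimize the decay rate, and does not cover steering limits, input delays, internal tire damping, or parabolic pressure distributions. Remark \ref{rem:sharp} also shows that a front-steering result valid at all speeds would require further assumptions or a different law.

\end{document}
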